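\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\age}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\trp}{^{\mathsf{T}}}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Asymptotics for Dynamic Recurrent Event Models with Slowly Advancing Effective Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dynamic recurrent event model a repair sets back the effective age. A unit can
therefore re-enter the risk set of its own failure, with a weight inversely proportional
to the speed at which it ages. The effect of this self-exposure on the partial likelihood
estimator is determined. For every predictable effective age with an occupation density,
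the estimator is consistent and has efficient Gaussian fluctuations about a deterministic
center, with no moment, positivity, or uniform convergence condition on the at-risk process.
The center, however, may approach the true parameter arbitrarily slowly. Its error is
negligible when the normalized at-risk process, evaluated at the unit's own failure ages,
has a moment of order one half. This order is sharp in Kijima's repair model, and even
exponential moments at fixed ages are no substitute. A modified score without tuning
parameters is constructed. It is exactly unbiased at every sample size, reduces to Cox's
score when no age is revisited, and yields an efficient estimator however slowly the units
age. Parallel results are obtained for the cumulative baseline hazard.
\end{abstract}

\section{Introduction and Background}
\label{sec-intro}

Machines that break down repeatedly, and patients who relapse repeatedly, are usually
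attended to after each event. A standard way to describe such an intervention is to say
that it makes the unit younger. The event rate then depends on an {\em effective age},
which advances between events and is set back by repairs. The virtual age models of
\cite{Kij89} and the general repair model of \cite{DorHolSet97} are of this type. The class
proposed in \cite{PenHol04} adds covariates and an effect of accumulated events, and it
lets the effective age advance at any predictable speed. Semiparametric estimators for
this class were developed in \cite{PenSlaGon07}, and their large-sample theory is the
subject of Pe\~na \cite{Pen16}.

These estimators compare each event with all the exposure recorded at the same effective
age during the study. The comparison has two unusual features. First, a passage through an
age is weighted by the reciprocal of its speed, so a lightly used unit can carry a very
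large weight. Second, a repaired unit can pass again through the age at which it failed. It
then appears once more in the risk set of that failure, and it does so because of the
failure. We call this {\em self-exposure}. How slowly may units age before self-exposure
invalidates the inference, and can its effect be removed?

It has long been known that risk sets on an age scale are not predictable. For renewal and
related processes this difficulty was overcome in
\cite{Gil80,Sel88,DabSunHor94,OakCui94,PenStrHol01}, and for repair models in
\cite{DorHolSet97}. See also \cite{AdeSto15} for the present class, and \cite{BeuBorDoy20}
for ages containing an unknown parameter. In the results known to us, the at-risk process
either counts spells or is subject to conditions giving a uniform law of large numbers, and
self-exposure leaves no trace in the limit. In \cite{Pen16} such a law is assumed and the
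risk set is also treated as predictable. We shall see that the mean-zero identity deduced
there from predictability fails, whereas the limit laws stated there hold much more widely.

Our answer has three parts. Self-exposure never changes the first-order fluctuations of the
partial likelihood estimator, but it moves their center (Theorem \ref{theo-eta}). The shift
is negligible under a half-moment condition (Corollary \ref{coro-half}), and this condition
is sharp: in a Kijima model with random speed $U$, the usual limit law holds if and only if
$\Pr\{U\le u\}=o(\sqrt u)$ as $u\downarrow0$ (Theorem \ref{theo-sharp}). Finally,
telescoping the risk set along each unit's successive passages gives an exactly unbiased
score (Theorem \ref{theo-exact}), whose root is efficient without any moment condition.

Several of the ideas have antecedents elsewhere. The bias is akin to those of dynamic panel
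estimators \cite{Nic81} and of adaptively collected means \cite{NieTiaTayZou18}. Predictable
weights with a prescribed total are used for adaptive experiments in \cite{HadHirZhaWagAth21}.
Proving normality from the effect of adding one observation is the stabilization method of
\cite{PenYuk01}, and we use a covariance identity familiar from leave-one-out analysis
\cite{RogWag78}.

Section \ref{sec-models} describes the models and section \ref{sec-estimators} the
estimators. A general linearization theorem is proved in section \ref{sec-prelim}. It is
followed by consistency in section \ref{sec-consistency}, weak convergence in section
\ref{sec-distribution}, and sharpness in section \ref{sec-sharp}.

\section{Class of Dynamic Models}
\label{sec-models}

A unit is followed over the calendar period $[0,s^*]$, and inference concerns the ages in a
compact interval $\TT$. Its events form a counting process $N$ with compensator
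\begin{equation}
\label{model}
A(s)=\int_0^s Y^\dagger(v)\,\lambda_0[\age(v)]\,\kappa(v;\eta^0)\,dv,
\end{equation}
and we put $M=N-A$. The at-risk indicator $Y^\dagger$, the effective age $\age$, and the
relative risks $\kappa(\cdot;\eta)$ are observed and predictable. In \cite{Pen16}, $\kappa$
is the product of an event accumulation factor and a covariate link. The true value $\eta^0$
is interior to a closed ball $\Gamma\subset\mathbb{R}^k$. We take $Y^\dagger=0$ when
$\age\notin\TT$. Events at such ages are left out of $N$, but they may belong to the
filtration and influence $\age$ and $\kappa$. Let $\Lambda_0$ be the measure on $\TT$ with
density $\lambda_0$. Measures on $\TT$ are identified with their distribution functions.

The following conditions are in force throughout.
\begin{enumerate}
\item[(A1)] The function $\lambda_0$ is Borel and bounded. For $\eta$ in a neighborhood of
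$\Gamma$, $\kappa$ is positive and bounded, and the first three $\eta$-derivatives of
$\log\kappa$ are bounded by a constant.
\item[(A2)] There is a random kernel $L(ds,t)$, finite for every $t$, such that $L([0,s],t)$
is jointly predictable in $s$ and Borel in $t$, and almost surely, for all Borel $g\ge0$,
\[
\int_0^{s^*}Y^\dagger(s)\,g(s,\age(s))\,ds=\int_\TT\int g(s,t)\,L(ds,t)\,dt .
\]
\end{enumerate}
Condition (A2) says that $\age$ has an occupation density, which is what is needed to define
the estimators. If $\age$ is piecewise differentiable with positive left derivative $\age'$,
then $L(\cdot,t)$ puts mass $Y^\dagger(s)/\age'(s)$ at each $s$ with $\age(s)=t$. No lower
bound on $\age'$ is imposed. Monotonicity is not required either: if $\age$ is a Brownian
degradation level, $L$ is obtained from its local time.

We observe the first $n\ge2$ members of an IID sequence of units. The letters $c$ and $C$
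denote positive constants that do not depend on $n$. A ratio with zero denominator is
read as zero.

\section{Semiparametric Estimators}
\label{sec-estimators}

\subsection{The Generalized At-Risk Process}

The doubly-indexed at-risk process of \cite{Pen16} is
\[
Y_i(s,t;\eta)=\int_{[0,s]}\kappa_i(v;\eta)\,L_i(dv,t).
\]
We write $Y_i=Y_i(t;\eta)$ for its terminal value $Y_i(s^*,t;\eta)$. With a dot denoting the
$\eta$-derivative, let
\[
X_i=\frac{\dot\kappa_i}{\kappa_i},\qquad S=\sum_{i=1}^nY_i,\qquad \bar X=\frac{\dot S}{S},
\qquad y=\E Y_1,\qquad m=\frac{\dot y}{y}.
\]
By (A2), $y$ is finite almost everywhere. Subscripts as in $S_{-i}$, $S_{-ij}$, and
$\bar X_{-i}$ indicate that the named units are omitted. Unless a formula is a function of
$\eta$, or is said to be evaluated elsewhere, the suppressed parameter is $\eta^0$. Put
\[
\nu(dt)=y(t)\,\Lambda_0(dt),\qquad W_i(t)=Y_i(t)/y(t).
\]
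Thus $\nu$ is the finite mean measure of a unit's failure ages, and $W_i$ is the normalized
at-risk process.

In integrals with respect to $N_i$, $A_i$, or $M_i$, the age argument $t$ of the integrand
is always set to $\age_i(s)$. With this convention, (A2) gives
\begin{equation}
\label{occupation}
\int g\,dA_i=\int_\TT\int g(s,t)\,Y_i(ds,t)\,\Lambda_0(dt).
\end{equation}
We call a process {\em $i$-predictable} if it is predictable for the filtration of unit $i$
enlarged at time zero by the complete histories of all other units. By independence, $M_i$
is a martingale for this filtration. At $t=\age_i(s)$, the processes $S_{-i}(t)$ and
$Y_i(s,t)$ are $i$-predictable, but $Y_i(t)$ and $S(t)$ in general are not.

Let $\mathcal{J}_i(s,t)=[Y_i(s-,t),Y_i(s,t)]$. The average of a function over a one-point
interval means its value there. The randomized probability integral transform gives, for
Borel $g\ge0$,
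\begin{equation}
\label{telescope}
\int\{\mbox{average of $g$ over }\mathcal{J}_i(s,t)\}\,Y_i(ds,t)=\int_0^{Y_i(t)}g(u)\,du .
\end{equation}
In particular, $\int g[Y_i(s,t)]\,Y_i(ds,t)$ is at least the right side if $g$ is
nondecreasing, and at most the right side if $g$ is nonincreasing.

\subsection{Partial Likelihood Estimators}

The partial likelihood estimator $\hat\eta$ of \cite{PenSlaGon07,Pen16} is a zero of
\[
\Psi_n(\eta)=\frac1n\sum_{i=1}^n\int(X_i-\bar X)\,dN_i .
\]
The accompanying Aalen-Breslow-Nelson estimator is
$\hat\Lambda(t)=\tilde\Lambda(t;\hat\eta)$, where, for Borel sets $B\subset\TT$,
\begin{equation}
\label{ABN}
\tilde\Lambda(B;\eta)=\sum_{i=1}^n\int I_B\,\phi_i(S_{-i})\,dN_i,
\qquad \phi_i(x)=\frac1{x+Y_i}.
\end{equation}

\subsection{Telescoped Estimators}

Both estimators rest on a cancellation. For (\ref{ABN}), the shares $Y_i/S$ add up to one.
For $\Psi_n$, the pair weights $Y_iY_j/S$ are symmetric. Simply deleting a unit's future
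exposure from $S$ would restore predictability but destroy these cancellations. We instead
distribute each share and each pair weight over the successive passages that build it up.

Let $\tilde\Lambda^\sharp$ be defined as in (\ref{ABN}), with $\phi_i$ replaced by
\[
\phi_i^\sharp(x)=\left\{1-\frac{Y_i(s-,t)}{x+Y_i(s-,t)}\right\}\frac1{x+Y_i(s,t)} .
\]
For $x>0$ this is the average over $\mathcal{J}_i(s,t)$ of the derivative of
$u\mapsto u/(x+u)$. Next, with $z=x+u+u'$, put
\[
f(x;u,u')=\frac{\partial^2}{\partial u\,\partial u'}\,\frac{uu'}{x+u+u'}
=\frac{xz+2uu'}{z^3}.
\]
Let $w_{ij}(s,v,t)$ be the average of $f(S_{-ij}(t);\cdot,\cdot)$ over
$\mathcal{J}_i(s,t)\times\mathcal{J}_j(v,t)$. For piecewise differentiable ages this is an
explicit divided difference. Define
\begin{gather*}
H_i(s,t)=\sum_{j\ne i}\int\{X_i(s)-X_j(v)\}\,w_{ij}(s,v,t)\,Y_j(dv,t),\\
\Psi_n^\sharp(\eta)=\frac1n\sum_{i=1}^n\int H_i\,dN_i .
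\end{gather*}
The {\em telescoped estimators} are a zero $\hat\eta^\sharp$ of $\Psi_n^\sharp$ and
$\hat\Lambda^\sharp(t)=\tilde\Lambda^\sharp(t;\hat\eta^\sharp)$.

Direct calculation gives three properties of $f$:
\begin{equation}
\label{f-bounds}
\frac{x}{z^2}\le f\le\frac1z,\qquad
\int_0^af(x;u,u')\,du'\le\frac{a}{x+a},\qquad
\left|\frac{\partial\log f}{\partial x}\right|\le\frac3x .
\end{equation}
For the second, the integral equals $a(x+a)/(x+a+u)^2$ unless $x=u=0$, when it vanishes. By
(\ref{telescope}), unit $j$ therefore has total weight at most $Y_j/S_{-i}$ in $H_i$, so
$|H_i|\le C$.

\begin{theo}
\label{theo-exact}
For every $n\ge2$ the following statements hold.
\begin{itemize}
\item[(a)] $n\Psi_n^\sharp(\eta^0)=\sum_i\int H_i\,dM_i$, and $\E\Psi_n^\sharp(\eta^0)=0$.
\item[(b)] $\E\tilde\Lambda^\sharp(B;\eta^0)=\E\int_BJ\,d\Lambda_0$, where $J(t)\in\{0,1\}$
equals one whenever two of the $Y_i(t)$ are positive. If each $L_i(\cdot,t)$ has finite
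support, then $J=I\{S>0\}$.
\item[(c)] If each $L_i(\cdot,t)$ is supported on at most one point, then
$\Psi_n^\sharp=\Psi_n$ and $\tilde\Lambda^\sharp=\tilde\Lambda$ almost surely.
\end{itemize}
\end{theo}

\begin{proof}
By (\ref{occupation}), $\sum_i\int H_i\,dA_i$ equals
\[
\int_\TT\sum_{i\ne j}\iint\{X_i(s)-X_j(v)\}\,w_{ij}(s,v,t)\,Y_j(dv,t)\,Y_i(ds,t)\,\Lambda_0(dt).
\]
This vanishes because $w_{ij}(s,v,t)=w_{ji}(v,s,t)$. Since $H_i$ is bounded and
$i$-predictable, (a) follows.

The weight $\phi_i^\sharp(S_{-i})$ is nonnegative and $i$-predictable, so the identity in (b)
holds with $J(t)=\sum_i\int\phi_i^\sharp(S_{-i})\,Y_i(ds,t)$. If $S_{-i}>0$, the $i$th term
is $Y_i/S$ by (\ref{telescope}). If $S_{-i}=0$, it is one when $L_i(\cdot,t)$ begins with an
atom, and zero otherwise.

In case (c), the relevant intervals are $[0,Y_i]$ and $[0,Y_j]$, so that
$w_{ij}=\phi_i^\sharp(S_{-i})=1/S$.
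\end{proof}

\section{Preliminaries for Asymptotics}
\label{sec-prelim}

A uniform law of large numbers for $S$ is not available, so we work at one failure age at a
time. Let $Q_i$ be the finite measure defined by $\int g\,dQ_i=\E\int g\,dN_i$. Under $Q_i$
the age $\age_i(s)$ has marginal measure $\nu$. The other units keep their law and are
independent of unit $i$ and of $s$.

\begin{lemm}
\label{lemm-limits}
Evaluate all sample quantities at deterministic values $\eta_n\to\eta$, and their limits at
$\eta$. Then, $Q_i$-almost everywhere,
\[
\frac Sn\to y\in(0,\infty),\qquad \bar X\to m,\qquad \max_{j\le n}\frac{Y_j}{S}\to0,
\qquad H_i\to X_i-m .
\]
These limits are unchanged if one or two units are omitted from $S$ and $\bar X$. Moreover,
the first two $\eta$-derivatives of $\bar X$ and $H_i$ are bounded by $C$. Those of
$\phi_i(S_{-i})$ and $\phi_i^\sharp(S_{-i})$ are bounded by $C$ times the function itself.
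\end{lemm}

\begin{proof}
For $\nu$-almost every $t$ we have $0<y(t)<\infty$, and $Y_i(t)$ is always finite. The first
three limits thus follow from the strong law applied to the other units at age $t$.
Replacing $\eta$ by $\eta_n$ multiplies every $\kappa_j$ by $1+o(1)$ and changes every $X_j$
by $o(1)$, uniformly. The first bound in (\ref{f-bounds}) now shows that $Sw_{ij}\to1$
uniformly in $j$ and $v$, which gives the last limit.

The quantities $S$, $S_{-i}$, $S_{-ij}$, and $(1-r)Y_i(s-,t)+rY_i(s,t)$, $0\le r\le1$, are
integrals of the $\kappa_j$ against measures free of $\eta$. By (A1), their first three
derivatives are bounded by $C$ times their values. This property is preserved by sums,
products, and reciprocals, and the derivative bounds follow.
\end{proof}

The extent of self-exposure will be measured by
\begin{equation}
\label{delta}
\delta_n=\E\int\min(1,W_1/n)\,dN_1 .
\end{equation}
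By dominated convergence, $\delta_n\to0$ always. If $\nu\ne0$, then $\delta_n\ge c/n$.

\begin{lemm}
\label{lemm-share}
$\E\int(Y_1/S)\,d(N_1+A_1)\le C\delta_n$.
\end{lemm}

\begin{proof}
Let $d_n(t)=\E[W_1(t)\min\{1,W_1(t)/n\}]$. The function $g(u)=\min\{1,u/(ny)\}$ is
nondecreasing and concave, and $g[Y_1(s,t)]$ is predictable. Hence, by (\ref{occupation})
and (\ref{telescope}),
\[
\delta_n\ge\E\int g[Y_1(s,t)]\,dA_1\ge\E\int_\TT\int_0^{Y_1}g(u)\,du\,d\Lambda_0
\ge\frac12\E\int g(Y_1)\,dA_1=\frac12\int d_n\,d\nu .
\]
We next claim that, for $n\ge7$,
\begin{equation}
\label{lower-tail}
\Pr\{S_{-1}(t)<ny(t)/2\}\le16\,d_n(t).
\end{equation}
We may assume $d_n\le1/8$. Then $\sum_{j=2}^nW_jI\{W_j\le n\}$ has mean at least $3n/4$ and
variance at most $n^2d_n$, and Chebyshev's inequality proves the claim. Finally,
\begin{equation}
\label{share}
Y_1/S\le2\min(1,W_1/n)+I\{S_{-1}<ny/2\},
\end{equation}
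and the indicator is $1$-predictable. Integrating (\ref{share}) proves the lemma.
\end{proof}

The next lemma bounds the total influence of one unit on the events of all the others. It
holds however heavy the tails of $Y_1$ may be. For $i\ge2$, put
\[
\omega_i(s,t)=\frac{Y_1(t)}{S_{-i}(t)+Y_i(s,t)}\in[Y_1/S,\,1].
\]

\begin{lemm}
\label{lemm-influence}
The sequence $n\omega_2$ is uniformly integrable under $Q_2$. For Borel $B\subset\TT$, with
$C$ independent of $B$,
\[
\E\left(\int I_B\,dN_1\right)^4+\E\left(\sum_{i=2}^n\int I_B\,\omega_i\,dN_i\right)^4\le C\nu(B).
\]
\end{lemm}

\begin{proof}
We have $\omega_2\le Y_1/S_{-2}$, and $(n-1)Y_1/S_{-2}\to W_1$ almost everywhere under $Q_2$.
At a fixed age the left side has mean at most one, by exchangeability, and the limit has mean
one. Scheff\'e's lemma gives convergence in $L^1(Q_2)$, and hence uniform integrability.

Let $\Xi$ and $K$ be the terminal values of an increasing jump process with jumps at most one
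and of its continuous compensator. The associated martingale has quadratic variation at most
$\Xi$. Thus $\E\Xi^2\le2\E K^2+2\E K$, and the Burkholder-Davis-Gundy inequality gives
$\E(\Xi-K)^4\le C\E\Xi^2$. Consequently,
\begin{equation}
\label{BDG}
\E\Xi^4\le C(\E K+\E K^4).
\end{equation}
This disposes of the first term, since $\int I_B\,dA_1$ is bounded and has mean $\nu(B)$.

For the second term, split $\{2,\ldots,n\}$ into sets $\mathcal{A}$ and $\mathcal{A}'$ whose
sizes differ by at most one. It suffices to treat the sum over $\mathcal{A}$. Let
$S'=Y_1+\sum_{j\in\mathcal{A}'}Y_j$. Condition on the units outside $\mathcal{A}$, and run the
units of $\mathcal{A}$ one after another. Then
\[
\omega_i\le\frac{Y_1}{S'+\sum_{j\in\mathcal{A},\,j<i}Y_j+Y_i(s,t)}\le1,
\]
and the middle expression is predictable for the resulting filtration. By
(\ref{occupation}) and (\ref{telescope}), the sum formed with this larger integrand has
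compensator
\[
K\le\int_BY_1\int_0^{S-S'}\frac{du}{S'+u}\,d\Lambda_0=\int_BY_1\log(S/S')\,d\Lambda_0 .
\]
The measure $Y_1\,d\Lambda_0$ has total mass $A_1(s^*)\le C$. For $p=1$ and $p=4$, Jensen's
inequality and the bound $\log^p(1+x)\le Cx$ therefore give
\[
\E K^p\le C\int_B\E\left[\frac{Y_1}{S'}\right]\E[S-S']\,d\Lambda_0
\le C\frac{|\mathcal{A}|}{|\mathcal{A}'|+1}\,\nu(B)\le C\nu(B).
\]
Here we used independence and then exchangeability. Now apply (\ref{BDG}).
\end{proof}

The following result takes the place of the martingale central limit theorem.

\begin{theo}
\label{theo-linear}
Let $F_n$ be a square-integrable symmetric function of units $1,\ldots,n$. Let $a_i$ be a
bounded predictable process, defined in the same way from each unit $i$. Suppose that, for
some function $F_n'$ of units $2,\ldots,n$,
\[
D_n\equiv F_n-F_n'=\int\alpha_n\,dN_1+\frac1n\sum_{i=2}^n\int\xi_{ni}\,dN_i,
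\]
where $\xi_{ni}$ is obtained from $\xi_{n2}$ by exchanging units $2$ and $i$, and where
\begin{itemize}
\item[(a)] $|\alpha_n|\le C$ and $\alpha_n\to a_1$, $Q_1$-almost everywhere;
\item[(b)] $|\xi_{n2}|\le Cn\omega_2$ and
$\xi_{n2}\to\xi(t)\equiv-y(t)^{-1}\int a_1(v)\,Y_1(dv,t)$, $Q_2$-almost everywhere.
\end{itemize}
Then
\[
\E\left|F_n-\E F_n-\sum_{i=1}^n\int a_i\,dM_i\right|^2=o(n).
\]
\end{theo}

\begin{proof}
By (b) and uniform integrability, $\xi_{n2}\to\xi$ in $L^1(Q_2)$. So replacing each
$\xi_{ni}$ by $\xi$ changes $D_n$ by $o(1)$ in $L^1$. Conditionally on unit $1$, the law of
large numbers and (\ref{occupation}) give
\[
\frac1n\sum_{i=2}^n\int\xi\,dN_i\longrightarrow\int\xi\,d\nu=-\int a_1\,dA_1 .
\]
Together with (a), this shows that $D_n\to\int a_1\,dM_1$ in probability. By Lemma
\ref{lemm-influence}, $D_n$ is bounded in $L^4$, so the convergence holds in $L^2$.

The Efron-Stein inequality \cite[Theorem 3.1]{BouLugMas13} states that
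$\mathrm{Var}\,G\le\sum_i\E(G-G_i)^2$ whenever $G$ is a function of independent variables and
$G_i$ does not involve the $i$th one. Apply it to each coordinate of
$G=F_n-\sum_i\int a_i\,dM_i$. By symmetry, the bound is $n\E|D_n-\int a_1\,dM_1|^2=o(n)$.
\end{proof}

\section{Consistency Properties}
\label{sec-consistency}

Define
\begin{gather*}
\Psi(\eta)=\E\int\{X_1(\cdot;\eta)-m(\cdot;\eta)\}\,dN_1,\\
\ell_i=\int(X_i-m)\,dM_i,\qquad \Sigma=\E\,\ell_1\ell_1\trp=\E\int(X_1-m)^{\otimes2}\,dA_1 .
\end{gather*}
The only further condition needed for $\eta$ is one of identifiability.
\begin{enumerate}
\item[(A3)] $\Sigma$ is positive definite, and $\Psi$ has no zero in $\Gamma$ other than $\eta^0$.
\end{enumerate}
If $\log\kappa$ is linear in $\eta$, then $\Psi$ is the gradient of a concave function and the
second requirement follows from the first.

\begin{theo}
\label{theo-consistency}
Assume (A1)--(A3). With probability tending to one, each of $\Psi_n$ and $\Psi_n^\sharp$ has
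exactly one zero in $\Gamma$, and both zeros converge in probability to $\eta^0$. For large
$n$, the function $\E\Psi_n$ has exactly one zero $\eta_n$ in $\Gamma$, and
\begin{equation}
\label{bias}
\eta_n-\eta^0=-\{\Sigma^{-1}+o(1)\}\,\E\int(\bar X-\bar X_{-1})\,dM_1=O(\delta_n).
\end{equation}
\end{theo}

\begin{proof}
Let $G_n$ be any of $\Psi_n$, $\Psi_n^\sharp$, and $\E\Psi_n$. By Lemma \ref{lemm-limits},
bounded convergence under $Q_1$, and the law of large numbers, $G_n(\eta)\to\Psi(\eta)$ in
probability for each $\eta$. The first two derivatives of $G_n$ are uniformly $O_p(1)$.
Approximating $\dot G_n$ by difference quotients on a finite grid shows that $G_n\to\Psi$ and
$\dot G_n\to\dot\Psi$ uniformly on $\Gamma$, in probability.

By the definition of $m$, for every $\eta$,
\[
\E\int\{X_1(\cdot;\eta)-m(\cdot;\eta)\}\frac{\kappa_1(\cdot;\eta)}{\kappa_1(\cdot;\eta^0)}\,dA_1=0 .
\]
Evaluating and differentiating at $\eta^0$ gives $\Psi(\eta^0)=0$ and
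$\dot\Psi(\eta^0)=-\Sigma$. Fix any sufficiently small ball about $\eta^0$. With probability
tending to one, $\eta\mapsto\eta+\Sigma^{-1}G_n(\eta)$ is a contraction of this ball into
itself, and by (A3) $G_n$ has no zero in the rest of $\Gamma$. So $G_n$ has a unique zero
$\zeta_n$, and $\zeta_n\to\eta^0$ in probability. Integrating $\dot G_n$ along a segment gives,
for any $\eta_n'\to\eta^0$,
\begin{equation}
\label{root}
\zeta_n-\eta_n'=\{\Sigma^{-1}+o_p(1)\}\,G_n(\eta_n').
\end{equation}

By (\ref{occupation}), $\sum_i\int(X_i-\bar X)\,dA_i=0$ at $\eta^0$. Since
$X_1-\bar X_{-1}$ is bounded and $1$-predictable, it follows that
\[
\E\Psi_n(\eta^0)=\E\int(X_1-\bar X)\,dM_1=-\E\int(\bar X-\bar X_{-1})\,dM_1 .
\]
Furthermore,
\begin{equation}
\label{leave-one}
\bar X-\bar X_{-1}=(\dot Y_1-\bar X_{-1}Y_1)/S,\qquad|\bar X-\bar X_{-1}|\le CY_1/S .
\end{equation}
Now (\ref{bias}) follows from (\ref{root}) with $\eta_n'=\eta^0$, and from Lemma \ref{lemm-share}.
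\end{proof}

\section{Distributional Properties}
\label{sec-distribution}

From here on, $\eta_n$ is the deterministic sequence of Theorem \ref{theo-consistency}.

\begin{theo}
\label{theo-eta}
Under (A1)--(A3), both $\sqrt n(\hat\eta-\eta_n)$ and $\sqrt n(\hat\eta^\sharp-\eta^0)$ have
the representation
\[
\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\ell_i+o_p(1),
\]
and hence converge in distribution to $N(0,\Sigma^{-1})$.
\end{theo}

\begin{proof}
Apply Theorem \ref{theo-linear} to $F_n=n\Psi_n(\eta_n)$, which has mean zero. Let $F_n'$ be
the same sum computed without unit $1$. Then $\alpha_n=X_1-\bar X$ and
$\xi_{ni}=-n(\bar X-\bar X_{-1})$, both evaluated at $\eta_n$. By (\ref{leave-one}) and Lemma
\ref{lemm-limits}, $|\xi_{n2}|\le Cn\omega_2$ and $\xi_{n2}\to-(\dot Y_1-mY_1)/y$. For almost
every $t$, the measure $Y_1(dv,t)$ is carried by $\{v:\age_1(v)=t\}$. So (a) and (b) hold with
$a_i=X_i-m$, and the first representation follows from (\ref{root}).

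For the telescoped estimator, Theorem \ref{theo-exact} gives
\[
n\Psi_n^\sharp(\eta^0)=\sum_i\ell_i+\sum_iR_i,\qquad R_i=\int(H_i-X_i+m)\,dM_i .
\]
In view of (\ref{root}), it suffices to show that $\E|\sum_iR_i|^2=o(n)$. Let $H_i^{-j}$ and
$R_i^{-j}$ be computed without unit $j$. Both $R_i$ and $R_i^{-j}$ have conditional mean zero
given all units other than $i$. Therefore
$\E R_1\trp R_2=\E(R_1-R_1^{-2})\trp(R_2-R_2^{-1})$, and
\begin{equation}
\label{variance}
\frac1n\E\Big|\sum_iR_i\Big|^2\le\int|H_2-X_2+m|^2\,dQ_2+(n-1)\int|H_2-H_2^{-1}|^2\,dQ_2 .
\end{equation}
The first term tends to zero by Lemma \ref{lemm-limits} and bounded convergence.

For the second term, put $p_j=Y_j/S_{-2}$ for $j\ne2$. Removing unit $1$ deletes from $H_2$ a
summand of weight at most $p_1$. In the summand $j\ge3$, it changes the first argument of $f$
from $x=S_{-2j}$ to $x'=x-Y_1$. By the third bound in (\ref{f-bounds}),
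\[
|f(x;\cdot)-f(x';\cdot)|\le\frac{3p_1}{1-p_j}\{f(x;\cdot)+f(x';\cdot)\}.
\]
By the second bound, each of the two kernels on the right gives unit $j$ weight at most
$p_j/(1-p_1)$. Hence $|H_2-H_2^{-1}|\le Cr_1$, where
\[
r_l=p_l+\sum_{j\ne l,2}\frac{p_lp_j}{(1-p_l)(1-p_j)},\qquad l\ne2 .
\]
In each summand one of $1-p_l$ and $1-p_j$ is at least $1/2$. Since
$\sum_{l\ne j}p_l\le1-p_j$, this gives $\sum_lr_l\le5$. By Lemma \ref{lemm-limits},
$\max_lp_l\to0$, and therefore $\max_lr_l\to0$, $Q_2$-almost everywhere. By exchangeability,
the last term of (\ref{variance}) is at most $C\int\sum_lr_l^2\,dQ_2$, which tends to zero by
bounded convergence.
\end{proof}

The variable $\ell_i$ is the score of the submodel with baseline
$\lambda_0\exp\{-(\eta-\eta^0)\trp m\}$, and it is orthogonal to every baseline score
$\int g(\age_i)\,dM_i$. When the repair, covariate, and censoring mechanisms are
noninformative, it is therefore the efficient score; see \cite[Chapter VIII]{AndBorGilKei93}.
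Thus $\hat\eta^\sharp$ is efficient under (A1)--(A3) alone.

Estimation of $\Lambda_0$ requires that all ages be visited, so we add a positivity condition.
\begin{enumerate}
\item[(A4)] For some $c_0>0$ and almost every $t\in\TT$, $y(t)\ge c_0$ and
$\E\min\{W_1(t),1\}\ge2c_0$.
\end{enumerate}
Let $b(t)=\int_{w\le t}m\,d\Lambda_0$, and let $\mathbb{G}$ be the continuous zero-mean
Gaussian process on $\TT$ with covariance function
\[
\int_{w\le\min(t_1,t_2)}\frac{d\Lambda_0}{y}+b(t_1)\trp\Sigma^{-1}b(t_2).
\]

\begin{theo}
\label{theo-Lambda}
Under (A1)--(A4), there are deterministic functions $\Lambda_n$ with
$\sup_t|\Lambda_n(t)-\Lambda_0(t)|=O(\delta_n)$ such that, in $D[\TT]$,
\[
\sqrt n(\hat\Lambda-\Lambda_n)\Rightarrow\mathbb{G}
\qquad\mbox{and}\qquad
\sqrt n(\hat\Lambda^\sharp-\Lambda_0)\Rightarrow\mathbb{G}.
\]
\end{theo}

\begin{proof}
We treat the estimators together. Let $(\varphi_i,\eta_n')$ stand for $(\phi_i,\eta_n)$ in the
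first case and for $(\phi_i^\sharp,\eta^0)$ in the second. Put $\underline S=c_0ny(\cdot;\eta^0)/2$ and
\[
\bar\Lambda(B;\eta)=\sum_i\int I_B\,\varphi_i(S_{-i}\vee\underline S)\,dN_i .
\]
Hoeffding's inequality for the variables $\min(W_j,1)$ gives
\begin{equation}
\label{floor}
\Pr\{S_{-1}(t)<c_0ny(t)\}\le Ce^{-cn}
\end{equation}
for almost every $t$. The expected number of events at which the corresponding inequality
occurs is thus $O(ne^{-cn})$. Hence, with probability tending to one, $\bar\Lambda$ coincides
with $\tilde\Lambda$ or $\tilde\Lambda^\sharp$, respectively, for all $\eta$ in a fixed
neighborhood of $\eta^0$. Also $n\varphi_i(S_{-i}\vee\underline S)\le C$, so
$\E\bar\Lambda(B;\eta)\le C\nu(B)$.

{\em Linearization.} Let $F_n=n\bar\Lambda(B;\eta_n')$. Obtain $F_n'$ by omitting unit $1$,
while keeping the factor $n$ and $\underline S$. With $x=S_{-i}\vee\underline S$ and
$x'=S_{-1i}\vee\underline S$, we have
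\[
\alpha_n=nI_B\,\varphi_1(S_{-1}\vee\underline S),\qquad
\xi_{ni}=n^2I_B\{\varphi_i(x)-\varphi_i(x')\}.
\]
For either choice of $\varphi_i$,
\[
|\varphi_i(x)-\varphi_i(x')|\le\frac{2Y_1}{x'\{x+Y_i(s,t)\}},
\]
and so
\begin{equation}
\label{xi-bound}
|\xi_{ni}|\le CI_B\min(n\omega_i,W_1).
\end{equation}
Moreover, $x\varphi_i(x)\to1$ and $x^2\varphi_i'(x)\to-1$ as $x\to\infty$. By Lemma
\ref{lemm-limits}, $\alpha_n\to I_B/y$ and $\xi_{n2}\to-I_BY_1/y^2$. Theorem
\ref{theo-linear} now yields
\begin{equation}
\label{Z}
Z_n(B)\equiv\sqrt n\{\bar\Lambda(B;\eta_n')-\E\bar\Lambda(B;\eta_n')\}
=\frac1{\sqrt n}\sum_i\int\frac{I_B}{y}\,dM_i+o_p(1).
\end{equation}

{\em Tightness.} Suppose that $\nu(B)\ge1/n$. Let $D_n=F_n-F_n'$, and let $\E_1$ denote
integration over unit $1$ alone. By (\ref{xi-bound}) and Lemma \ref{lemm-influence},
\[
\E D_n^4\le C\nu(B),\qquad \E_1|D_n|\le C\nu(B)+\frac Cn\sum_{i\ge2}\int I_B\,dN_i .
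\]
The last sum has IID terms whose first four moments are at most $C\nu(B)$. Hence
$\E(\E_1|D_n|)^4\le C\nu(B)^4$. Two applications of H\"older's inequality give
\[
\E(\E_1D_n^2)^2\le\{\E(\E_1|D_n|)^4\}^{1/3}\{\E D_n^4\}^{2/3}\le C\nu(B)^2 .
\]
Let $\Delta_i$ be the martingale differences of $F_n$ for the $\sigma$-fields $\mathcal{G}_i$
generated by the first $i$ units. Subtracting from $F_n$ a function free of unit $i$ does not
change $\Delta_i$. Rosenthal's inequality \cite[Theorem 2.12]{HalHey80}, followed by Jensen's
inequality and symmetry, therefore gives
\begin{align*}
\E(F_n-\E F_n)^4&\le C\,\E\Big\{\sum_i\E(\Delta_i^2\mid\mathcal{G}_{i-1})\Big\}^2+C\sum_i\E\Delta_i^4\\
&\le Cn^2\,\E(\E_1D_n^2)^2+Cn\,\E D_n^4 .
\end{align*}
Thus $\E Z_n(B)^4\le C\nu(B)^2$ whenever $\nu(B)\ge1/n$.

Partition $\TT$ into intervals of $\nu$-mass between $1/n$ and $2/n$, and interpolate $Z_n$
between their endpoints, linearly in $\nu$. The interpolants are tight in $C[\TT]$ by
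Kolmogorov's criterion. Since $\bar\Lambda$ is nondecreasing and
$\E\bar\Lambda(B)\le C\nu(B)$, the interpolation error is at most
$2\max_B|Z_n(B)|+Cn^{-1/2}$, where $B$ ranges over the cells. This maximum has fourth moment
$O(1/n)$. Hence $Z_n$ is tight, with continuous limits.

{\em Substitution of the estimator.} For fixed $\eta$ near $\eta^0$, Lemma \ref{lemm-limits}
and bounded convergence give $\bar\Lambda(t;\eta)\to\int_{w\le t}d\nu/y(\cdot;\eta)$ in
probability. By monotonicity the convergence is uniform in $t$. The derivative bounds of
Lemma \ref{lemm-limits} and the difference quotient argument then show that the
$\eta$-gradients of $\tilde\Lambda$ and $\tilde\Lambda^\sharp$ converge uniformly in
$(t,\eta)$. Their limit at $\eta^0$ is $-b(t)$. By Theorem \ref{theo-eta}, replacing $\eta_n'$
by the estimator in the random term of (\ref{Z}) adds
$-b(t)\trp\Sigma^{-1}n^{-1/2}\sum_i\ell_i+o_p(1)$, uniformly in $t$. Since $\ell_i$ is
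orthogonal to $\int(I_B/y)\,dM_i$, the limit is $\mathbb{G}$.

{\em Centering.} Evaluate at $\eta^0$ and let $x=S_{-1}\vee\underline S$. For both choices of
$\varphi_1$ we have $\int\varphi_1(x)\,Y_1(ds,t)=Y_1/(x+Y_1)$, so that
\[
\E\bar\Lambda(B;\eta^0)=\int_B\E\frac{nY_1}{x+Y_1}\,d\Lambda_0+n\E\int I_B\,\varphi_1(x)\,dM_1 .
\]
Since $\E[nY_1/S]=\Pr\{S>0\}$, (\ref{floor}) shows that the first term is
$\Lambda_0(B)+O(ne^{-cn})$. For $\phi_1^\sharp$ the second term vanishes by
$1$-predictability, which completes that case. For $\phi_1$ we may subtract the
$1$-predictable integrand $1/x$. As $n|\phi_1(x)-1/x|\le CY_1/S$, Lemma \ref{lemm-share}
bounds the second term by $C\delta_n$. Changing $\eta^0$ to $\eta_n$ multiplies $\bar\Lambda$
by $1+O(\delta_n)$. We may therefore take $\Lambda_n=\E\bar\Lambda(\cdot;\eta_n)$.
\end{proof}

We can now say when the original estimators need no correction.

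\begin{coro}
\label{coro-half}
Assume (A1)--(A3) and the half-moment condition
\begin{equation}
\label{half}
\E\int W_1^{1/2}\,dN_1<\infty,
\end{equation}
or merely $\E\int I\{W_1>x\}\,dN_1=o(x^{-1/2})$ as $x\to\infty$. Then
$\sqrt n(\hat\eta-\eta^0)$ converges in distribution to $N(0,\Sigma^{-1})$. If (A4) also
holds, then $\sqrt n(\hat\Lambda-\Lambda_0)\Rightarrow\mathbb{G}$.
\end{coro}

\begin{proof}
Condition (\ref{half}) implies the tail condition, under which
\[
\delta_n=\frac1n\int_0^nQ_1\{W_1>x\}\,dx=o(n^{-1/2}).
\]
Apply Theorems \ref{theo-consistency}--\ref{theo-Lambda}.
\end{proof}

These are the limits stated in Corollaries 1 and 2 of \cite{Pen16}. Of the convergence
conditions assumed there, a part of (C2) is already more than enough.

\begin{coro}
\label{coro-C2}
Suppose that, at $\eta^0$, $S/n$ converges uniformly in probability to a finite deterministic
function that is bounded away from zero. Then (\ref{half}) and (A4) hold.
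\end{coro}

\begin{proof}
The limit must be $y$, so $\sup_t|n^{-1}\sum_iW_i(t)-1|\to0$ in probability. With
$W_i^*=\sup_tW_i(t)$, it follows that $\Pr\{\max_{i\le n}W_i^*\le2n\}\to1$. Hence
$\Pr\{W_1^*>x\}=o(1/x)$ and $\E(W_1^*)^{3/4}<\infty$. Since $\E N_1(s^*)^3<\infty$, H\"older's
inequality gives (\ref{half}). For some fixed $n$ we also have
$\Pr\{\max_{i\le n}W_i(t)>1/2\}\ge1/2$ for all $t$. Thus $\Pr\{W_1(t)>1/2\}\ge1/(2n)$, which
gives (A4).
\end{proof}

\section{Sharpness Properties}
\label{sec-sharp}

We show that the bound (\ref{bias}) is attained in Kijima's first repair model \cite{Kij89},
for every distribution of the speed. The events in this example simply form a Poisson process.

Let $\Pi$ be a unit-rate Poisson process on $(0,1]$. Let the entry age $V$ be uniform on
$[1,4]$, and let the speed $U$ have any distribution on $(0,1]$. These three are independent,
and $U$ and $V$ are known at entry. Denote by $T(s)$ the last point of $\Pi$ strictly before
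$s$, or zero if there is none. For a fixed $q\in[0,1)$, put
\begin{equation}
\label{Kijima}
\age(s)=V+U\{s-(1-q)T(s)\}.
\end{equation}
Each repair thus removes the fraction $1-q$ of the age gained in the preceding spell. The
convention $\age(s)\le s$ of \cite{Pen16} can be met by shifting the calendar. Take
\[
\TT=[2,3],\qquad Y^\dagger=I\{\age\in\TT\},\qquad dN=Y^\dagger d\Pi,\qquad
\kappa(s;\eta)=e^{\eta X(s)},
\]
with $X(s)=I\{\Pi(s-)\ge1\}$. Here $\eta$ measures the effect of having had an event. Model
(\ref{model}) holds with $\lambda_0=1$ and $\eta^0=0$.

The process $\age-V$ is independent of $V$ and lies in $[-1,1]$. So the law of
$(Y_1(t),\dot Y_1(t))$ is the same for all $t\in\TT$, with $y=1/3$ and
$m=\int_0^1(1-e^{-s})\,ds=1/e$. Hence $\Sigma=m(1-m)/3$, and (A1)--(A4) hold. Let
\[
\theta_n=\E\min\{1,1/(nU)\}.
\]

\begin{theo}
\label{theo-sharp}
In model (\ref{Kijima}), for every $q\in[0,1)$ and every law of $U$,
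\[
c\,\theta_n\le-\eta_n\le C\delta_n\le C'\theta_n
\]
for all large $n$. Consequently, $\sqrt n(\hat\eta-\eta^0)$ converges in distribution to
$N(0,\Sigma^{-1})$ if and only if $\Pr\{U\le u\}=o(\sqrt u)$ as $u\downarrow0$.
\end{theo}

\begin{proof}
A spell passes through a given age at most once, so $W_1\le3\{\Pi_1(1)+1\}/U_1$. This gives
$\delta_n\le C\theta_n$, and the middle inequality is (\ref{bias}).

For the lower bound we use Mecke's formula \cite[Theorem 4.1]{LasPen17}, which states that
$\E\int g(s,\Pi)\,\Pi(ds)=\int\E g(s,\Pi\cup\{s\})\,ds$ for measurable $g\ge0$. Let
$\bar X^{+s}$ be the value of $\bar X$ after a point at $s$ is inserted in $\Pi_1$. The
insertion does not change $\age_1(s)$ or $Y_1^\dagger(s)$. As $\bar X_{-1}$ is
$1$-predictable, we obtain
\begin{equation}
\label{Mecke}
\E\int(\bar X-\bar X_{-1})\,dM_1
=\int_0^1\E\left[Y_1^\dagger(s)\,(\bar X^{+s}-\bar X)(\age_1(s))\right]ds .
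\end{equation}
Let $T'(s)$ be the first point of $\Pi_1$ after $s$, or one if there is none. The insertion
affects $\age_1$ and $X_1$ only on $(s,T'(s)]$. Originally there is no passage through the age
$\age_1(s)$ during this interval. After the insertion there is one exactly when
$T'(s)-s\ge(1-q)\{s-T(s)\}$, and it has weight $1/U_1$ and covariate value one. At the age
$\age_1(s)$ we therefore have
\begin{equation}
\label{insertion}
\bar X^{+s}-\bar X=I\big\{T'(s)-s\ge(1-q)(s-T(s))\big\}\,\frac{1-\bar X}{1+U_1S}\ \ge\ 0 .
\end{equation}

We may thus restrict (\ref{Mecke}) to $s\le1/2$ and to the event that $\Pi_1$ is empty,
$Y_1^\dagger(s)=1$, $S_{-1}\le n$, and $\bar X_{-1}\le1/2$. Given $U_1$, the probability of
this event does not depend on $s$ or $U_1$, and it tends to $1/(3e)$ by the law of large
numbers. On this event the indicator in (\ref{insertion}) is one, $\bar X\le1/2$, and
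$1+U_1S\le2+nU_1$. So (\ref{Mecke}) is at least $c\,\E(2+nU)^{-1}\ge c\,\theta_n/3$, and the
lower bound follows from (\ref{bias}).

By Theorem \ref{theo-eta}, the stated limit holds if and only if $\theta_n=o(n^{-1/2})$. Since
\[
\Pr\{U\le1/n\}\le\theta_n=\frac1n\int_0^n\Pr\{U<1/x\}\,dx,
\]
this is equivalent to the condition on $U$.
\end{proof}

For instance, let the speed be the $p$th power of a uniformly distributed load, with $p>1$.
Then $\theta_n$ is of order $n^{-1/p}$, and $\E\int W_1^a\,dN_1<\infty$ for all $a<1/p$. At
$p=2$ the bias has the order of the standard error, so the exponent in (\ref{half}) cannot be
lowered. For $p>2$, the Wald test of the true hypothesis $\eta=0$ rejects with probability
tending to one. Because $\theta_n\ge\Pr\{U\le1/n\}$, other laws of $U$ make $\hat\eta$
converge more slowly than any prescribed rate. In all these cases $\hat\eta^\sharp$ is efficient.

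The insertion in the proof also lowers $1/S$, strictly with positive probability. Hence
\[
\E\tilde\Lambda(\TT;\eta^0)<\E\int_\TT I\{S>0\}\,d\Lambda_0
\]
for every $n$, even when $U\equiv1$. The equality asserted in section 3.2 of \cite{Pen16}
therefore fails for $\tilde\Lambda$, while by Theorem \ref{theo-exact} it holds for
$\tilde\Lambda^\sharp$.

Our last result explains why (\ref{half}) is imposed at the unit's own failure ages.

\begin{prop}
\label{prop-fixed}
For every positive sequence $\gamma_n\to0$, there is a model satisfying (A1)--(A4) and
$\sup_t\E\exp\{Y_1(t)\}<\infty$ in which $|\hat\eta-\eta^0|/\gamma_n\to\infty$ in probability.
\end{prop}

\begin{proof}
Keep the preceding construction, but replace (\ref{Kijima}) as follows. Let $T$ be the first
point of $\Pi$, and let $\varepsilon=e^{-1/U}$. Put $\age(s)=V+s$ for $s\le T$, and
$\age(s)=V+T+U(s-T-\varepsilon)$ for $T<s\le T+2\varepsilon$. Thereafter let $\age$ continue
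with unit slope and no further jumps. The values of $y$, $m$, and $\Sigma$ are unchanged, and
(A1)--(A4) hold as before. We have $Y_1(t)\le1+1/U$ always, and $Y_1(t)\le1$ unless
$|t-V-T|\le U\varepsilon$. Given $U$, the latter event has probability at most $\varepsilon$.
Hence $\E\exp\{Y_1(t)\}\le2e$, and in particular $d_n\le C/n$.

Consider $\E\int(\bar X-\bar X_{-1})\,dM_1$. After $T$ the age increases strictly, so the
integrand on $(T,1]$ is $1$-predictable and contributes zero. The compensator on $[0,T]$
contributes $O(1/n)$, by (\ref{leave-one}), (\ref{share}), and (\ref{lower-tail}). At the
event $T$ itself,
\[
\bar X-\bar X_{-1}=I\{T+\varepsilon\le1\}\,\frac{1-\bar X_{-1}}{U_1S}-\frac{\bar X_{-1}}{S}.
\]
The second fraction is at most $1/(1+S_{-1})$ and contributes $O(1/n)$ by (\ref{lower-tail}).
The first term is nonnegative. It is at least $\{2+2(n+1)U_1\}^{-1}$ when $T\le1/2$,
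$S_{-1}\le n$, and $\bar X_{-1}\le1/2$. By (\ref{bias}), therefore,
$-\eta_n\ge c\,\theta_n-C/n$. Choose the law of $U$ so that
$\Pr\{U\le1/n\}/(\gamma_n+n^{-1/2})\to\infty$, and apply Theorem \ref{theo-eta}.
\end{proof}

For applications, the proof of Theorem \ref{theo-consistency} shows that the observed
information $-\dot\Psi_n(\hat\eta)$ is consistent for $\Sigma$. The usual standard errors thus
give valid confidence intervals once these are centered at $\hat\eta^\sharp$. By Theorem
\ref{theo-eta}, the difference $\hat\eta-\hat\eta^\sharp$ estimates the shift $\eta_n-\eta^0$
to within $o_p(n^{-1/2})$.

All our limit results are for a fixed law of the units, and no uniformity over effective age
processes is claimed. Condition (A2) also excludes periods during which the age stands
completely still. Such periods can be discarded through $Y^\dagger$, but we have not
determined how much of their information can be recovered when $\lambda_0$ is merely measurable.

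\end{document}
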